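\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathcal U}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\X}{\mathcal X}
\newcommand{\CN}{\mathcal C_N}
\newcommand{\NN}{\mathcal N_N}
\newcommand{\MN}{\mathcal M_N}
\newcommand{\HN}{\mathcal H_N}
\newcommand{\GN}{\mathcal G_N}
\newcommand{\LL}{L^{\infty-}}
\newcommand{\LF}{L^2_{\mathbb F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Mesh dependence of progressive hedging and of the\\ prediction-correction ADMM in stochastic optimal control}
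\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Euler scheme with $N$ time steps turns a constrained linear-quadratic stochastic control problem into a multistage stochastic variational inequality. The progressive hedging algorithm (PHA) and the prediction-correction ADMM of [Z.~You and H.~Zhang, arXiv:2205.03756] are studied as $N\to\infty$, for controls that act nondegenerately on the diffusion. With penalty $b\sqrt N$, and on the scale of $\sqrt N$ iterations, the PHA is proved to converge to a constrained oscillator with friction $b$, whose inertia is a random Gramian. With a penalty $\beta=o(\sqrt N)$, the averaged iterates first solve a different control problem, in which the cost is weighted by the inverse Gramian. When the two problems have different solutions, the number of iterations needed for a fixed small accuracy has exact order $\beta+N/\beta$. The prediction-correction ADMM needs at least order $N$ iterations for bounded increments. For Gaussian increments it can diverge for every choice of its parameters.
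\end{abstract}

\section{Introduction}

Multistage stochastic variational inequalities describe decisions that are taken one after another while information accumulates. They were introduced by Rockafellar and Wets \cite{RW17} for finitely many scenarios. You and Zhang \cite{YZ} extended them to general probability spaces with stochastic control in mind: if a controlled linear stochastic differential equation is discretized with $N$ time steps, then the optimality condition is an $N$-stage variational inequality \cite[Example 2.2]{YZ}.

Two splitting methods are applied to this problem in \cite[Example 4.2]{YZ}. One is the progressive hedging algorithm (PHA) of \cite{RW91,RS19}, an instance of Spingarn's method of partial inverses \cite{Sp}. The other is a prediction-correction ADMM, adapted from \cite{HLQ}, which converges weakly for monotone Lipschitz maps. Later work includes a strongly convergent Halpern-type PHA \cite{CHZ}, a block-activated method \cite{Bui} and a variable-metric inexact PHA \cite{ZYS}. Scenario decomposition has also been applied to discrete-time control \cite{HLL}, and to continuous-time control on a finite scenario tree \cite{CMP}. These works study convergence for a fixed information structure. In the application to diffusions, however, $N$ has to tend to infinity.

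In this paper, we ask what the two algorithms do in this limit. To our knowledge, the question has not been studied. There is a reason to expect trouble when the control enters the diffusion coefficient. Both algorithms work with controls that anticipate the noise, and such controls can steer the state at almost no cost. This degeneracy of pathwise control was pointed out by Diehl, Friz and Gassiat \cite{DFG} and examined by Allan and Cohen \cite{AC}. We shall measure it by a random matrix $\Gamma$, the Gramian of the controlled diffusion coefficient, and show that $\Gamma$ governs the PHA.

Let $\beta$ be the penalty parameter, taken relative to the norm of $L^2(\Omega\times[0,1])$, and let $k$ be the iteration number. If $\beta/\sqrt N\to b<\infty$, then in the time $k/\sqrt N$ the PHA converges to a constrained oscillator with inertia $\Gamma$ and friction $b$ (Theorem \ref{th:limit}). If $\sqrt N\ll k\ll N/\beta$, the averaged iterates minimize a cost weighted by $\Gamma^{-1}$ instead of the given cost (Theorem \ref{th:wrong}). The best order of the iteration count over all penalties is $\sqrt N$, and when the two costs have different minimizers the order is exactly $\beta+N/\beta$, uniformly in $\beta>0$ (Theorem \ref{th:complexity}). If only the drift is controlled, the count stays bounded for fixed $\beta$.

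The prediction-correction ADMM is more sensitive (Theorem \ref{th:admm}). On the test problem of \cite{YZ}, where each Wiener increment is replaced by a walk of $\ell$ steps, it needs at least order $N\ell$ iterations. With the Wiener increments themselves, it diverges from every nonoptimal starting control for all parameter values. This does not contradict the theorem of \cite{YZ}, whose Lipschitz hypothesis fails in that case. Throughout the paper the initial multiplier is zero.

Some related results should be kept apart from ours. Fran\c ca, Robinson and Vidal \cite{FRV} let the penalty of ADMM tend to infinity for a fixed problem. They obtain a first order flow, and a second order one when momentum is added. Here no momentum is added, and the inertia comes from refining the mesh. For smooth strongly convex problems, the worst-case complexity of optimally tuned ADMM grows like the square root of the condition number \cite{GB}. Our scenario costs are not strongly convex, and our lower bounds hold for each problem satisfying the hypotheses. As for the tools, our upper bound is the ergodic estimate of He and Yuan \cite{HY} with the dependence on $N$ made explicit. The passage from resolvents to trajectories follows Brezis and Pazy \cite{BP} and Kurtz \cite{Ku}.

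Section 2 sets up the problem and recalls some facts on monotone operators. Section 3 treats the PHA. Section 4 treats the prediction-correction ADMM and gives three examples, and Section 5 concludes. The estimates for the Euler scheme are proved in the Appendix.

\section{Preliminaries}

In this section, we describe the control problem and its discretization, and state the results on evolution equations that will be used.

\subsection{The control problem and its discretization}

Let $W$ be a one-dimensional Wiener process on $[0,1]$, defined on $(\Omega,\mathscr F,\mathbb P)$. Let $\mathbb F=\{\mathscr F_t\}$ be its augmented filtration, with $\mathscr F=\mathscr F_1$. We write $\|\cdot\|_p$ for the $L^p(\Omega)$ norm and put $\LL=\bigcap_{p<\infty}L^p$. Boundedness or convergence in $\LL$ means the same in every $L^p$, $p<\infty$. The symbols $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ refer to $L^2(\Omega)$ for random vectors and to $L^2(\Omega\times[0,1])$ for processes. The space of square-integrable adapted $\R^m$-valued processes is denoted by $\LF$.

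Let $U\subset\R^m$ and $\U=\{u\in\LF\mid u(t)\in U\text{ a.e., a.s.}\}$. As in \cite[Example 2.2]{YZ}, we minimize over $\U$ the cost $J(u)=\frac12\E|R(X(1)-\eta)|^2$, where
\begin{equation}\label{sde}
dX=(AX+Bu)\,dt+(\tilde AX+Du)\,dW,\qquad X(0)=X_0\in\R^n .
\end{equation}
The coefficients are deterministic matrix functions of $t$, and $R\in\R^{d\times n}$ has rank $d$. Every nonzero positive semidefinite weight has the form $R^\top R$.

Let $\Phi$ solve $d\Phi=A\Phi\,dt+\tilde A\Phi\,dW$ with $\Phi(0)=I$. Let $Su$ be the value of $RX(1)$ when $X_0=0$, and put $\xi=R(\eta-\Phi(1)X_0)$. Then $S:\LF\to L^2$ is linear and
\[
J(u)=\tfrac12\|e(u)\|^2,\qquad e(u):=Su-\xi .
\]
Set $J^*=\min_{\U}J$. The \emph{Gramian} of the problem is the random $d\times d$ matrix
\begin{equation}\label{gramian}
\Gamma=R\Phi(1)\Big[\int_0^1\Theta(t)\Theta(t)^\top dt\Big]\Phi(1)^\top R^\top,\qquad \Theta(t)=\Phi(t)^{-1}D(t).
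\end{equation}

For $N\in\mathbb N$ put $\Delta=1/N$, $h=N^{-1/2}$, $t_i=i/N$ and $\Delta W_i=W(t_{i+1})-W(t_i)$. Write $A_i=A(t_i)$, and similarly for the other coefficients. Let $\delta_i$ be a Borel function of $\Delta W_i$. The Euler scheme is
\begin{equation}\label{euler}
X_{i+1}=X_i+(A_iX_i+B_iu_i)\Delta+(\tilde A_iX_i+D_iu_i)\delta_i,\qquad i=0,\dots,N-1,
\end{equation}
and the target $\eta$ is replaced by some $\eta_N$. We use the following conditions.
\begin{enumerate}
\item[(A1)] $A,\tilde A,B,D$ are Lipschitz continuous. The set $U$ is compact and convex with nonempty interior. Moreover, $\eta_N,\eta\in\LL$ and $\eta_N\to\eta$ in $\LL$.
\item[(A2)] $\E\delta_i=0$, and there is $\kappa\in(0,\frac12]$ such that $\|\delta_i-\Delta W_i\|_p\le C_phN^{-\kappa}$ for all $p<\infty$.
\item[(A3)] $\Gamma$ is invertible a.s.\ and $\Gamma^{-1}\in\LL$.
\end{enumerate}
Conditions (A1) and (A2) are assumed throughout. We write $d_U$ for the diameter of $U$.

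\begin{remark}
Condition (A2) holds for $\delta_i=\Delta W_i$. It also covers the increments of \cite[Example 4.2]{YZ}, which are sums of $\ell$ independent signs divided by $\sqrt{N\ell}$, provided that $\ell\ge N^{2\kappa}$. Indeed, if they are realized as quantile transforms of $\Delta W_i$, then Tusn\'ady's inequality \cite{CP} gives $|\delta_i-\Delta W_i|\le h\ell^{-1/2}(2+N|\Delta W_i|^2/4)$.

Condition (A3) holds if $D(t)$ has rank $n$ for some $t$, because then $|\Gamma^{-1}|\le C\sup_t|\Phi(t)\Phi(1)^{-1}|^2$. If $\tilde A=0$, then $\Gamma$ is deterministic and (A3) only asks that it be nonsingular.
\end{remark}

Equip $(\R^m)^N$ with the inner product $(u,v)_N=\Delta\sum_iu_i\cdot v_i$ and the norm $|\cdot|_N$. We identify $\HN=L^2(\Omega,\mathscr F;(\R^m)^N)$ with a space of step processes. Let $\CN$ be the set of its $U^N$-valued elements. Let $\NN$ be the nonanticipativity subspace, in which $u_i$ is $\sigma(\delta_0,\dots,\delta_{i-1})$-measurable, and let $\MN$ be its orthogonal complement in $\HN$. The orthogonal projection of a process onto $\NN$ is
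\[
(P_Nu)_i=\E\Big[N\int_{t_i}^{t_{i+1}}u(t)\,dt\ \Big|\ \delta_0,\dots,\delta_{i-1}\Big].
\]
On $\HN$ we put $Q_N=I-P_N$. By convexity, $P_N$ maps both $\U$ and $\CN$ into $\U_N:=\CN\cap\NN\subset\U$.

With $\Psi_i=I+A_i\Delta+\tilde A_i\delta_i$, define
\[
Z_{N,i}=R\Psi_{N-1}\cdots\Psi_{i+1}(B_i\Delta+D_i\delta_i),\quad Z_Nu=\sum_iZ_{N,i}u_i,\quad \xi_N=R(\eta_N-\Psi_{N-1}\cdots\Psi_0X_0).
\]
For each $\omega$, the adjoint of $Z_N:(\R^m)^N\to\R^d$ satisfies
\begin{equation}\label{adjoint}
(Z_N^*q)_i=NZ_{N,i}^\top q,\qquad Z_NZ_N^*=N\Gamma_N,\qquad \Gamma_N:=\sum_iZ_{N,i}Z_{N,i}^\top .
\end{equation}
For controls that need not be adapted, put
\[
e_N(u)=Z_Nu-\xi_N,\qquad J_N(u)=\tfrac12\|e_N(u)\|^2,\qquad F_N(u)=Z_N^*e_N(u).
\]
The discrete problem is to attain $J_N^*=\min_{\U_N}J_N$. It is equivalent to the multistage stochastic variational inequality
\begin{equation}\label{msvi}
u\in\CN\cap\NN,\qquad \ip{F_N(u)}{v-u}\ge0\quad\forall\,v\in\CN\cap\NN .
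\end{equation}
Let $S_N$ be the restriction of $Z_N$ to $\NN$, so that $S_N^*q=P_NZ_N^*q$ for $q\in\LL$. The norm used in \cite{YZ} omits the weight $\Delta$. Hence our penalty $\beta$ corresponds to the penalty $\beta/N$ there.

\begin{lemma}\label{lem:euler}
The following assertions hold, with constants independent of $N$.
\begin{enumerate}[{\rm i)}]
\item $P_Nu\to u$ for every $u\in\LF$.
\item $S$ is bounded, and $\|S_Nu-Su\|\le CN^{-\kappa}\|u\|$ for $u\in\NN$. The sets $S\U$ and $\bigcup_NS_N\U_N$ are bounded in $\LL$, and $\xi_N\to\xi$ in $\LL$.
\item $\Gamma\in\LL$. For $p<\infty$ we have $\|\Gamma_N-\Gamma\|_p\le C_pN^{-\kappa}$ and $\|Z_{N,i}\|_p\le C_ph$. If $D=0$, then $\|\Gamma_N\|_p\le C_p/N$.
\end{enumerate}
\end{lemma}

The proof is in the Appendix. We shall freely use the following consequences. First, $\sup_{\U_N}|J_N-J|\to0$ and $J_N^*\to J^*$. Second, $S_N^*q_N\to S^*q$ whenever $q_N\to q$ in $L^2$. Third, by interpolation, $e:\U\to\LL$ is continuous and $e_N(P_Nv)\to e(v)$ in $\LL$ for $v\in\U$.

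\subsection{Maximal monotone operators}

By Minty's theorem, a monotone operator $\B$ on a Hilbert space is maximal if and only if $I+\mu\B$ is onto for one, and then for every, $\mu>0$. Its resolvents $(I+\mu\B)^{-1}$ are then nonexpansive. Write $|\B z|=\inf\{\|a\|\mid a\in\B z\}$.

\begin{lemma}[\cite{Br,CL}]\label{lem:semigroup}
Let $\B$ be maximal monotone and let $z$ belong to its domain. Then $\|z-(I+\mu\B)^{-1}z\|\le\mu|\B z|$. The problem $-\dot\theta(\tau)\in\B\theta(\tau)$ for a.e.\ $\tau>0$, $\theta(0)=z$, has a unique Lipschitz solution. Its Lipschitz constant is at most $|\B z|$, and
\[
\big\|\theta(\tau)-(I+\tfrac\tau j\B)^{-j}z\big\|\le2\tau j^{-1/2}|\B z|,\qquad\tau\ge0,\ j\in\mathbb N .
\]
\end{lemma}

\section{Progressive hedging and its asymptotic analysis}

In this section, we identify the limit of the PHA for \eqref{msvi} and determine its iteration complexity. A starting control $u^\circ\in\U$ is fixed. The dependence of the iterates on $N$ and $\beta$ is not displayed.

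\subsection{The algorithm and basic estimates}

\noindent\textbf{Algorithm 3.1: Progressive hedging.}

\noindent\textbf{Step 0.} Choose $\beta>0$. Set $u^0=P_Nu^\circ$, $w^0=0$ and $k=0$.

\noindent\textbf{Step 1.} For each $\omega$, compute
\[
\hat u^k=\operatorname*{argmin}_{a\in U^N}\Big\{\tfrac12|Z_Na-\xi_N|^2+(w^k,a)_N+\tfrac\beta2|a-u^k|_N^2\Big\}.
\]
\textbf{Step 2.} Set $u^{k+1}=P_N\hat u^k$ and $w^{k+1}=w^k+\beta Q_N\hat u^k$. Increase $k$ by one and go to Step 1.
\medskip

We also use the averages
\[
\check u^k=\frac1k\sum_{j=0}^{k-1}\hat u^j\in\CN,\qquad \bar u^k=P_N\check u^k=\frac1k\sum_{j=1}^ku^j\in\U_N .
\]

Let us recall the proximal form of the PHA \cite{Sp,RS19}. Let $\GN$ be the set of pairs $(x,g)\in\CN\times\HN$ such that, a.s.,
\begin{equation}\label{graph}
(g-\beta^{-1}F_N(x),a-x)_N\le0\qquad\forall\,a\in U^N .
\end{equation}
This set is monotone. Applying the proximal map in each scenario, we can write every $z\in\HN$ uniquely as $x+g$ with $(x,g)\in\GN$. Let $\A_N$ be the operator with graph
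\[
\big\{\big(P_Nx+Q_Ng,\ h^{-1}(P_Ng+Q_Nx)\big)\ \big|\ (x,g)\in\GN\big\}.
\]
It is monotone, because
\begin{equation}\label{swap}
\ip{P_Nx+Q_Ng}{P_Ng+Q_Nx}=\ip xg\qquad\forall\,x,g\in\HN .
\end{equation}
It is maximal, because $I+h\A_N$ is onto. Its resolvent $T_N=(I+h\A_N)^{-1}$ sends $x+g$ to $P_Nx+Q_Ng$. Put $z^k=u^k-w^k/\beta$ and $g^k=z^k-\hat u^k$. Then $(\hat u^k,g^k)\in\GN$ and
\begin{equation}\label{ppa}
z^{k+1}=P_N\hat u^k+Q_Ng^k=T_Nz^k,\qquad u^k=P_Nz^k .
\end{equation}

\begin{lemma}\label{lem:basic}
Let $x\in\CN$, $p\in\MN$ and $z=P_Nx+p$. Then
\[
\|z^{k+1}-z\|^2+\frac2\beta\big[J_N(\hat u^k)-J_N(x)\big]-2\ip p{\hat u^k}\le\|z^k-z\|^2-2\ip{z^{k+1}}{Q_Nx}.
\]
\end{lemma}

\begin{proof}
By \eqref{ppa}, $z^k-z^{k+1}=P_Ng^k+Q_N\hat u^k$. Hence
\begin{align*}
\tfrac12\|z^k-z\|^2-\tfrac12\|z^{k+1}-z\|^2&\ge\ip{z^k-z^{k+1}}{z^{k+1}-z}\\
&=\ip{g^k}{\hat u^k-x}+\ip{z^{k+1}}{Q_Nx}-\ip p{\hat u^k}.
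\end{align*}
By \eqref{graph} and convexity, $\beta\ip{g^k}{\hat u^k-x}\ge J_N(\hat u^k)-J_N(x)$.
\end{proof}

Call $v\in\U$ \emph{interior} if there is $\rho>0$ such that the closed ball of radius $\rho$ about $v(t,\omega)$ lies in $U$, a.e.\ and a.s. Then $P_Nv$ is interior with the same $\rho$. If $a^\circ\in\operatorname{int}U$, $u\in\U$ and $0<\sigma<1$, then $(1-\sigma)u+\sigma a^\circ$ is interior. Thus interior controls are dense in $\U$.

The next lemma quantifies the degeneracy mentioned in the introduction. By \eqref{adjoint}, the anticipating perturbation $\Delta Z_N^*c$ has size $h(c^\top\Gamma_Nc)^{1/2}$, yet it moves the terminal output by $\Gamma_Nc$.

\begin{lemma}\label{lem:steer}
Assume {\rm(A3)}. Let $v\in\U$ be interior, let $\varphi_N\to\varphi$ in $\LL$, and let $0\le s_N\to s<\infty$. Then there are events $\Omega_N$ and random vectors $c_N$, vanishing outside $\Omega_N$, such that
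\begin{enumerate}[{\rm i)}]
\item $\mathbb P(\Omega_N^c)=O(N^{-j})$ for every $j$;
\item $(\Gamma_N+s_NI)c_N=\varphi_N$ on $\Omega_N$, and $c_N\to(\Gamma+sI)^{-1}\varphi$ in $\LL$;
\item $P_Nv+\Delta Z_N^*c_N\in\CN$.
\end{enumerate}
\end{lemma}

\begin{proof}
On $\Omega_N'=\{|\Gamma_N-\Gamma|\,|\Gamma^{-1}|\le\frac12\}$ we have $\Gamma_N\ge\Gamma/2$. Put $c_N'=(\Gamma_N+s_NI)^{-1}\varphi_N$ on $\Omega_N'$, and $c_N'=0$ elsewhere. Then $|c_N'|\le2|\Gamma^{-1}||\varphi_N|$, so $c_N'$ is bounded in $\LL$. Let
\[
\Omega_N=\Omega_N'\cap\Big\{\max_i|Z_{N,i}^\top c_N'|\le\rho\Big\},\qquad c_N=c_N'1_{\Omega_N}.
\]
Since $(\Delta Z_N^*c_N)_i=Z_{N,i}^\top c_N$, assertion iii) holds. By Lemma \ref{lem:euler} and the inequalities of Markov and H\"older, $\mathbb P(\Omega_N^c)\le C_p(N^{-\kappa p}+Nh^p)$ for every $p$. This gives i). Finally, $c_N$ converges in probability to $(\Gamma+sI)^{-1}\varphi$ and is bounded in $\LL$, which gives ii).
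\end{proof}

\subsection{The scaling limit}

In this subsection, (A3) is assumed and $\beta=\beta_N$ satisfies
\begin{equation}\label{scaling}
\inf_N\beta_N>0,\qquad b_N:=\beta_N/\sqrt N\to b\in[0,\infty).
\end{equation}
A fixed penalty corresponds to $b=0$. Let $L^2_\Gamma$ be the Hilbert space of random vectors with $\|q\|_\Gamma^2=\E[q^\top\Gamma q]<\infty$. By H\"older's inequality, $L^4\subset L^2_\Gamma\subset L^{3/2}$ continuously. Put $\X=\LF\times L^2_\Gamma$, and let $\X_0=\LF\times\LL$, a dense subspace.

The limit system, for a curve $\theta(\tau)=(u(\tau),q(\tau))\in\U\times L^2_\Gamma$, is
\begin{equation}\label{osc}
\left\{\begin{aligned}
&\ip{\dot u}{v-u}+\E[q\cdot S(v-u)]\ge0\qquad\forall\,v\in\U,\\
&\Gamma\dot q+bq=Su-\xi,\\
&u(0)=u^\circ,\quad q(0)=0 .
\end{aligned}\right.
\end{equation}
The dot denotes differentiation in the iteration time $\tau$, which is unrelated to $t$. If the constraint is inactive and $\Gamma=\gamma I$ is constant, then \eqref{osc} gives the heavy ball equation $\gamma\ddot u+b\dot u+\nabla J(u)=0$.

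Define an operator $\A$ on $\X$ by letting $(a,c)\in\A(u,q)$ if and only if
\[
u\in\U,\qquad\ip a{v-u}\le\E[q\cdot S(v-u)]\quad\forall\,v\in\U,\qquad\Gamma c=bq-e(u).
\]
Then \eqref{osc} reads $-\dot\theta\in\A\theta$. The initial point $\theta^\circ=(u^\circ,0)$ is in the domain, since $(0,-\Gamma^{-1}e(u^\circ))\in\A\theta^\circ$. To compare $\A_N$ with $\A$ we use the linear maps
\[
E_N:\X_0\to\HN,\qquad E_N(u,q)=P_Nu+hQ_NZ_N^*q .
\]
If $q_N\to q$ in $\LL$, then \eqref{adjoint} gives
\begin{equation}\label{isom}
\|hQ_NZ_N^*q_N\|^2=\E[q_N^\top\Gamma_Nq_N]-h^2\|S_N^*q_N\|^2\to\|q\|_\Gamma^2 .
\end{equation}
In particular, $\|E_N\vartheta\|\to\|\vartheta\|_\X$ for $\vartheta\in\X_0$.

\begin{proposition}\label{prop:res}
The operator $\A$ is maximal monotone. For every $\mu>0$ and $\vartheta\in\X_0$, we have $(I+\mu\A)^{-1}\vartheta\in\X_0$ and
\[
\big\|(I+\mu\A_N)^{-1}E_N\vartheta-E_N(I+\mu\A)^{-1}\vartheta\big\|\to0 .
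\]
\end{proposition}

\begin{proof}
We proceed in three steps.

Step 1: We compute the resolvent of $\A$. If $(a,c)\in\A(u,q)$ and $(a',c')\in\A(u',q')$, then
\begin{align*}
\ip{a-a'}{u-u'}&\ge\E[(q-q')\cdot S(u-u')],\\
\E[(q-q')^\top\Gamma(c-c')]&=\E[b|q-q'|^2]-\E[(q-q')\cdot S(u-u')].
\end{align*}
Therefore
\begin{equation}\label{mono}
\ip{(a,c)-(a',c')}{(u,q)-(u',q')}_\X\ge\E[b|q-q'|^2].
\end{equation}

Let $\vartheta=(f,\varphi)\in\X_0$. For $v\in\U$ put
\[
q[v]=(\Gamma+\mu bI)^{-1}(\Gamma\varphi+\mu e(v)).
\]
This is an affine continuous map from $\U$ to $\LL$. The continuous convex function
\[
v\mapsto\tfrac12\|v-f\|^2+\tfrac12\E\big[q[v]^\top(\Gamma+\mu bI)q[v]\big]
\]
has a minimizer $u$ on the bounded closed convex set $\U$. With $q=q[u]$, the optimality condition is
\begin{equation}\label{normal}
\ip\nu{v-u}\le0\quad\forall\,v\in\U,\qquad\text{where }\nu:=(f-u)/\mu-S^*q .
\end{equation}
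Also $\Gamma(\varphi-q)/\mu=bq-e(u)$. Hence $\vartheta\in(I+\mu\A)(u,q)$, with $(u,q)\in\X_0$.

The graph of $\A$ is closed, because $S:\U\to L^3$ is continuous and $L^2_\Gamma\subset L^{3/2}$. By \eqref{mono}, the range of $I+\mu\A$ is therefore closed. It contains $\X_0$, so it equals $\X$, and $\A$ is maximal monotone.

Step 2: We construct pairs that almost belong to the graph of $\A_N$. Fix $\sigma\in(0,1)$ and the interior control $v=(1-\sigma)u+\sigma a^\circ$. Apply Lemma \ref{lem:steer} with $s_N=\mu b_N$ and with right-hand side $b_N\varphi-e_N(P_Nv)$. Put
\[
x_N=P_Nv+\Delta Z_N^*c_N\in\CN,\qquad q_N=\varphi-\mu c_N,\qquad g_N=h(Z_N^*q_N+P_N\nu).
\]
Then $q_N\to q[v]$ in $\LL$, and $P_Nx_N=P_Nv+\Delta S_N^*c_N\to v$. Since $e_N(x_N)=e_N(P_Nv)+\Gamma_Nc_N$, we have
\[
m_N:=e_N(x_N)-b_Nq_N=\big(e_N(P_Nv)-b_N\varphi\big)1_{\Omega_N^c}.
\]
Thus $\|m_N\|^2\le C\,\mathbb P(\Omega_N^c)^{1/2}$. By \eqref{scaling} and Lemma \ref{lem:steer} i), $\|m_N\|^2/b_N\to0$.

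Let $(x,g)\in\GN$ be arbitrary. By \eqref{graph} with $a=x_N$, and since $h=b_N/\beta_N$,
\[
\ip{g-hZ_N^*q_N}{x-x_N}\ge\frac1{\beta_N}\ip{Z_N(x-x_N)+m_N}{Z_N(x-x_N)}\ge-\frac{\|m_N\|^2}{4\beta_N}.
\]
Since $P_Nx\in\U$, \eqref{normal} gives $\ip{P_N\nu}{x-x_N}\le\ip\nu{u-P_Nx_N}$. Consequently,
\begin{equation}\label{almost}
h^{-1}\ip{g-g_N}{x-x_N}\ge-\epsilon_N,\qquad\epsilon_N:=\frac{\|m_N\|^2}{4b_N}+|\ip\nu{u-P_Nx_N}|\to|\ip\nu{u-v}| .
\end{equation}

Step 3: We compare the resolvents. Define
\begin{align*}
z_N'&=P_Nx_N+Q_Ng_N=P_Nx_N+hQ_NZ_N^*q_N,\\
a_N'&=h^{-1}(P_Ng_N+Q_Nx_N)=S_N^*q_N+P_N\nu+hQ_NZ_N^*c_N .
\end{align*}
By \eqref{isom}, $\|z_N'-E_N(u,q)\|\to\|(v-u,q[v]-q)\|_\X$. Since $q_N+\mu c_N=\varphi$, the $\MN$-components cancel in
\[
r_N:=z_N'+\mu a_N'-E_N\vartheta=P_Nx_N+\mu S_N^*q_N+P_N(\mu\nu-f).
\]
Hence $r_N\to v-u+\mu S^*(q[v]-q)$.

Let $z_N=(I+\mu\A_N)^{-1}E_N\vartheta$ and $a_N=(E_N\vartheta-z_N)/\mu\in\A_Nz_N$. By \eqref{swap} and \eqref{almost}, $\ip{a_N-a_N'}{z_N-z_N'}\ge-\epsilon_N$. As $z_N-z_N'=-r_N-\mu(a_N-a_N')$, we obtain
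\[
\|z_N-z_N'\|^2\le\|r_N\|\,\|z_N-z_N'\|+\mu\epsilon_N,
\]
and so $\|z_N-z_N'\|\le\|r_N\|+\sqrt{\mu\epsilon_N}$. Therefore
\[
\limsup_N\|z_N-E_N(u,q)\|\le\|v-u+\mu S^*(q[v]-q)\|+\sqrt{\mu|\ip\nu{u-v}|}+\|(v-u,q[v]-q)\|_\X .
\]
The left side does not depend on $\sigma$, and the right side tends to $0$ as $\sigma\to0$.
\end{proof}

\begin{theorem}\label{th:limit}
Assume {\rm(A1)--(A3)} and \eqref{scaling}. Then \eqref{osc} has a unique Lipschitz solution $(u,q):[0,\infty)\to\X$, and for every $T>0$,
\[
\lim_{N\to\infty}\ \max_{0\le k\le T\sqrt N}\big\|u^k-u(k/\sqrt N)\big\|=0 .
\]
If $b>0$, then $J(u(\tau))\to J^*$ as $\tau\to\infty$.
\end{theorem}

\begin{proof}
Existence and uniqueness follow from Proposition \ref{prop:res} and Lemma \ref{lem:semigroup}.

Step 1: We prove the convergence. By compactness of $[0,T]$, it suffices to show that $u^{k_N}\to u(\tau)$ along any subsequence on which $hk_N\to\tau$. Note that $z^0=E_N\theta^\circ$. Put $M=|\A\theta^\circ|$, fix $\mu>0$ and $j\in\mathbb N$, and let $\zeta_N=(I+\mu\A_N)^{-1}z^0$. By Proposition \ref{prop:res} and \eqref{isom},
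\[
\lim_N\|z^0-\zeta_N\|=\|\theta^\circ-(I+\mu\A)^{-1}\theta^\circ\|_\X\le\mu M .
\]
Since $(z^0-\zeta_N)/\mu\in\A_N\zeta_N$, it follows that $\limsup_N|\A_N\zeta_N|\le M$.

Apply Lemma \ref{lem:semigroup} to $\A_N$ and $\zeta_N$, once with $k_N$ steps of length $h$ and once with $j$ steps of length $\tau/j$. Resolvents are nonexpansive, so
\[
\big\|z^{k_N}-(I+\tfrac\tau j\A_N)^{-j}z^0\big\|\le2\|z^0-\zeta_N\|+\big(2h\sqrt{k_N}+|hk_N-\tau|+2\tau j^{-1/2}\big)|\A_N\zeta_N| .
\]
Let $\theta_j=(I+\frac\tau j\A)^{-j}\theta^\circ$. Applying Proposition \ref{prop:res} $j$ times, we get $\theta_j\in\X_0$ and $\|(I+\frac\tau j\A_N)^{-j}z^0-E_N\theta_j\|\to0$. Also $\|\theta_j-\theta(\tau)\|_\X\le2\tau j^{-1/2}M$. Projecting onto $\NN$ and using Lemma \ref{lem:euler} i), we conclude that
\[
\limsup_N\|u^{k_N}-u(\tau)\|\le2\mu M+4\tau j^{-1/2}M .
\]
Now let $\mu\to0$ and $j\to\infty$.

Step 2: Let $b>0$. Let $u^*$ minimize $J$ on $\U$ and put $q^*=e(u^*)/b$, so that $0\in\A(u^*,q^*)$. By \eqref{mono},
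\[
\frac{d}{d\tau}\|\theta-(u^*,q^*)\|_\X^2\le-2b\|q-q^*\|^2 .
\]
Hence $\int_0^\infty\|q-q^*\|^2d\tau<\infty$. Since $q$ is Lipschitz with values in $L^{3/2}$, this forces $q(\tau)\to q^*$ in $L^{3/2}$. For fixed $s>0$, the second equation of \eqref{osc} then gives
\[
\int_\tau^{\tau+s}S(u-u^*)=\Gamma\big(q(\tau+s)-q(\tau)\big)+b\int_\tau^{\tau+s}(q-q^*)\to0\quad\text{in }L^1 .
\]
As $u$ is Lipschitz, $\limsup_{\tau\to\infty}\|S(u(\tau)-u^*)\|_1\le Cs$ for every $s>0$. Thus $Su(\tau)\to Su^*$ in $L^1$. The convergence also holds in $L^2$, because $S\U$ is bounded in $L^4$.
\end{proof}

\subsection{Iteration complexity}

In this subsection, the penalties are arbitrary positive numbers. Under (A3) we introduce a second cost,
\[
J_\Gamma(u)=\tfrac12\E\big[e(u)^\top\Gamma^{-1}e(u)\big].
\]
If $R$ is invertible, it cancels in this expression by \eqref{gramian}. In that case $J_\Gamma$ does not depend on the weight of the original cost at all.

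The function $J_\Gamma$ is convex and continuous on $\U$, so it has a minimizer $u_\Gamma$. By the optimality condition,
\begin{equation}\label{growth}
J_\Gamma(u)-J_\Gamma(u_\Gamma)\ge\tfrac12\|\Gamma^{-1/2}S(u-u_\Gamma)\|^2\qquad\forall\,u\in\U .
\end{equation}
In particular, $Su_\Gamma$ and $J(u_\Gamma)$ do not depend on the choice of $u_\Gamma$.

\begin{lemma}\label{lem:speed}
Assume {\rm(A3)} and let $v\in\U$ be interior. Then there are $x_N\in\CN$ such that, with $\varrho_N=\|x_N-P_Nv\|$,
\[
J_N(x_N)\to0,\qquad\limsup_N\sqrt N\varrho_N\le\sqrt{2J_\Gamma(v)},
\]
and, for all $\beta>0$ and $k\ge0$,
\begin{equation}\label{speed}
\|z^k-P_Nx_N\|\le\|u^0-P_Nx_N\|+k\varrho_N .
\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:steer} with $s_N=0$ and $\varphi_N=-e_N(P_Nv)$. On $\Omega_N$ put $x_N=P_Nv+\Delta Z_N^*c_N$, so that $e_N(x_N)=0$ there. Outside $\Omega_N$, let $x_N$ be the least-norm minimizer of $|Z_Na-\xi_N|$ over $a\in U^N$. Then $2J_N(x_N)\le\E[|e_N(P_Nv)|^21_{\Omega_N^c}]\to0$, and
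\[
N\varrho_N^2\le\E[c_N^\top\Gamma_Nc_N]+Nd_U^2\,\mathbb P(\Omega_N^c)\to2J_\Gamma(v).
\]
Almost surely, $x_N$ minimizes $|Z_Na-\xi_N|$ over $U^N$. Hence $(x_N,0)\in\GN$ and $T_Nx_N=P_Nx_N$, whatever the value of $\beta$. Since $T_N$ is nonexpansive and $\|Q_Nx_N\|\le\varrho_N$,
\[
\|z^{k+1}-P_Nx_N\|\le\|z^k-x_N\|\le\|z^k-P_Nx_N\|+\varrho_N .
\]
This proves \eqref{speed}.
\end{proof}

\begin{theorem}\label{th:wrong}
Assume {\rm(A1)--(A3)}. Let $\beta_N>0$ and $k_N\in\mathbb N$ satisfy $k_N/\sqrt N\to\infty$ and $k_N\beta_N/N\to0$. Then, for every starting control $u^\circ$,
\[
J_\Gamma(\bar u^{k_N})\to\min_\U J_\Gamma,\qquad\|S\bar u^{k_N}-Su_\Gamma\|\to0,\qquad J_N(\bar u^{k_N})\to J(u_\Gamma).
\]
\end{theorem}

\begin{proof}
Write $k=k_N$. Fix an interior $v$ and take $x_N,\varrho_N$ from Lemma \ref{lem:speed}. By \eqref{speed}, $\|Q_Nz^j\|\le d_U+k\varrho_N$ for $j\le k$. Sum the inequality of Lemma \ref{lem:basic}, with $x=x_N$ and $p=0$, over the first $k$ iterations. By convexity,
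\[
J_N(\check u^k)\le J_N(x_N)+\frac{\beta_N}{2k}\big[d_U^2+2k\varrho_N(d_U+k\varrho_N)\big]\le J_N(x_N)+\frac{\beta_N}k(d_U+k\varrho_N)^2 .
\]
We have $\varrho_N^2=O(1/N)$ and $\beta_N/k=(k\beta_N/N)(N/k^2)\to0$. Therefore $\|e_N(\check u^k)\|\to0$.

Step 2 of the algorithm gives $Q_N\check u^k=w^k/(k\beta_N)=-Q_Nz^k/k$. Hence
\[
e_N(\bar u^k)=e_N(\check u^k)+k^{-1}Z_NQ_Nz^k .
\]
Let $s>0$. By \eqref{adjoint}, the operator norm of $(\Gamma_N+sI)^{-1/2}Z_N$ is at most $\sqrt N$ for every $\omega$. Thus
\[
\|(\Gamma_N+sI)^{-1/2}e_N(\bar u^k)\|\le s^{-1/2}\|e_N(\check u^k)\|+\sqrt N\,(d_U/k+\varrho_N).
\]
The upper limit of the right side is at most $\sqrt{2J_\Gamma(v)}$.

By Lemma \ref{lem:euler}, $\|e_N(\bar u^k)-e(\bar u^k)\|\to0$, the vectors $e(\bar u^k)$ are bounded in $L^4$, and $(\Gamma_N+sI)^{-1/2}\to(\Gamma+sI)^{-1/2}$ in $L^4$. It follows that
\[
\limsup_N\sqrt{2J_\Gamma(\bar u^k)}\le\sqrt{2J_\Gamma(v)}+C\|\Gamma^{-1/2}-(\Gamma+sI)^{-1/2}\|_4 .
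\]
Letting $s\to0$ and then $v\to u_\Gamma$ proves the first assertion. By \eqref{growth}, $S\bar u^k\to Su_\Gamma$ in probability, and hence in $L^2$ by the $L^4$ bound. The last assertion follows because $\sup_{\U_N}|J_N-J|\to0$.
\end{proof}

Call $u\in\U_N$ \emph{$\varepsilon$-optimal} if $J_N(u)\le J_N^*+\varepsilon$. Let $K_N(\beta,\varepsilon)$ be the least $K\ge1$ such that $\bar u^k$ is $\varepsilon$-optimal for all $k\ge K$.

\begin{theorem}\label{th:complexity}
Assume {\rm(A1)--(A2)}. The constants below do not depend on $N$, $\beta$ or $k$.
\begin{enumerate}[{\rm i)}]
\item For all $N,k\ge1$ and $\beta>0$,
\[
J_N(\bar u^k)-J_N^*\le\frac Ck\Big(\beta+\frac N\beta\Big).
\]
If $D=0$, then $N/\beta$ can be replaced by $1/\beta$.
\item Assume {\rm(A3)} and let $0<\varepsilon<J(u^\circ)-J^*$. There are $c>0$ and $N_0$ such that, for $N\ge N_0$ and all $\beta>0$, no $u^k$ or $\bar u^k$ with $k\le c(\beta+\sqrt N)$ is $\varepsilon$-optimal.
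\item If in addition $\varepsilon<J(u_\Gamma)-J^*$, then there are $c',C'>0$ and $N_1$ such that
\[
c'\Big(\beta+\frac N\beta\Big)\le K_N(\beta,\varepsilon)\le C'\Big(\beta+\frac N\beta\Big)\qquad\forall\,N\ge N_1,\ \beta>0 .
\]
The lower bound remains true if $K_N$ is defined with $u^k$ in place of $\bar u^k$.
\end{enumerate}
\end{theorem}

\begin{proof}
i) Fix $k$. Let $x\in\U_N$ be optimal and let $p=Q_NF_N(\bar u^k)/\beta$. By convexity, $J_N(\bar u^k)\le J_N(\check u^k)-\beta\ip p{\check u^k}$. Summing the inequality of Lemma \ref{lem:basic}, we therefore get
\[
J_N(\bar u^k)-J_N^*\le\frac\beta{2k}\big(d_U^2+\|p\|^2\big).
\]
By \eqref{adjoint}, $\beta^2\|p\|^2\le N\|\Gamma_N\|_2\|e_N(\bar u^k)\|_4^2$. Both assertions now follow from Lemma \ref{lem:euler}.

ii) We claim that $\max_{k\le k_N}\|u^k-u^\circ\|\to0$ along any sequence $N\to\infty$ with $k_N=o(\beta_N+\sqrt N)$. Lemma \ref{lem:basic} with $x=u^0$ and $p=0$ gives
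\[
\|z^k-z^0\|^2\le2kJ_N(u^0)/\beta_N .
\]
This settles the indices with $\beta_N\ge\sqrt N$. For the other indices $k_N=o(\sqrt N)$, and \eqref{speed} gives, for any interior $v$,
\[
\|z^k-z^0\|\le2\|u^\circ-v\|+(k+2)\varrho_N .
\]
Since $\varrho_N=O(N^{-1/2})$ and $v$ may be arbitrarily close to $u^\circ$, the claim follows.

If ii) were false, there would be such a sequence with $u^{k_N}$ or $\bar u^{k_N}$ being $\varepsilon$-optimal. In the limit $J(u^\circ)\le J^*+\varepsilon$, a contradiction.

iii) The upper bound follows from i). Suppose that $K_N=K_N(\beta_N,\varepsilon)=o(\beta_N+N/\beta_N)$ along a sequence $N\to\infty$. By ii), $K_N\ge c(\beta_N+\sqrt N)$. This forces $\beta_N=o(\sqrt N)$, and so $K_N=o(N/\beta_N)$. Choose $k_N$ with $K_N=o(k_N)$ and $k_N=o(N/\beta_N)$. Then $k_N/\sqrt N\to\infty$, and Theorem \ref{th:wrong} gives
\[
J_N(\bar u^{k_N})\to J(u_\Gamma)>J^*+\varepsilon .
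\]
For either definition of $K_N$, however, $J_N(\bar u^{k_N})\le J_N^*+\varepsilon+CK_N/k_N$, because $J_N$ is convex and uniformly bounded on $\U_N$. This is a contradiction.
\end{proof}

\begin{remark}
Under the hypotheses of ii), $\inf_\beta K_N(\beta,\varepsilon)$ has exact order $\sqrt N$, and this order is attained by $\beta=b\sqrt N$ for any $b>0$. By Theorem \ref{th:limit}, the same choice makes the unaveraged iterate $u^{\lfloor\tau\sqrt N\rfloor}$ $\varepsilon$-optimal for a suitable $\tau$ and all large $N$.
\end{remark}

The growth with $N$ comes from the multiplier update. It disappears if one keeps the scenario subproblems but uses a gradient correction, as in the distributed method DANE \cite{SSZ}.

\begin{proposition}\label{prop:reset}
Let $\beta\ge\sup_N\|S_N\|^2$, a finite bound by Lemma \ref{lem:euler}. In Algorithm 3.1, take $w^k=-Q_NF_N(u^k)$ for all $k\ge0$. Then $J_N(u^k)-J_N^*\le2\beta d_U^2/(k+2)$ for all $N,k\ge1$.
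\end{proposition}

\begin{proof}
The point $\hat u^k$ minimizes over $\CN$ the function
\begin{align*}
V(x)&=J_N(x)+\ip{w^k}x+\tfrac\beta2\|x-u^k\|^2\\
&=J_N(u^k)+\ip{F_N(u^k)}{P_Nx-u^k}+\tfrac12\|Z_N(x-u^k)\|^2+\tfrac\beta2\|x-u^k\|^2 .
\end{align*}
By the choice of $\beta$, $J_N(P_Nx)\le V(x)$. Let $u_N^*\in\U_N$ be optimal and $s\in[0,1]$. Comparing $\hat u^k$ with $u^k+s(u_N^*-u^k)$, we get
\[
J_N(u^{k+1})-J_N^*\le(1-s)\big(J_N(u^k)-J_N^*\big)+\tfrac12\beta s^2d_U^2 .
\]
Take $s=2/(k+2)$ and argue by induction.
\end{proof}

\section{The prediction-correction ADMM and examples}

In this section, we turn to \cite[Algorithm 3.1]{YZ}. For \eqref{msvi} it takes the following form.

\medskip
\noindent\textbf{Algorithm 4.1: Prediction-correction ADMM.}

\noindent\textbf{Step 0.} Choose $\alpha\in(0,1)$ and $\beta,r>0$. Set $\theta^0=(x^0,y^0,\lambda^0)$, with $x^0=y^0=P_Nu^\circ$ and $\lambda^0=0$.

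\noindent\textbf{Step 1.} Compute $\tilde\theta^k=(\tilde x^k,\tilde y^k,\tilde\lambda^k)$ by
\begin{gather*}
\tilde x^k=\Pi_{\CN}\Big(x^k-\frac1{\beta r}\big[F_N(x^k)-\lambda^k+\beta(x^k-y^k)\big]\Big),\\
\tilde y^k=P_N(\tilde x^k-\lambda^k/\beta),\qquad\tilde\lambda^k=\lambda^k-\beta(\tilde x^k-\tilde y^k),
\end{gather*}
where $\Pi_{\CN}$ is the metric projection onto $\CN$.

\noindent\textbf{Step 2.} Put $\zeta^k=(Z_N^*Z_N+\beta I)(x^k-\tilde x^k)$ and $d^k=\theta^k-\tilde\theta^k-(\zeta^k/(\beta r),0,0)$. Set $\theta^{k+1}=\theta^k-\alpha d^k$ and repeat from Step 1.
\medskip

The iterates are well defined and belong to $\LL$. The Lipschitz constant of $F_N$ on $\HN$ is $L_N=N\|\Gamma_N\|_\infty$, which may be infinite. The convergence theorem of \cite{YZ} requires $r>1+L_N/\beta$. Under (A3), $L_N\ge N\|\Gamma_N\|_1\ge cN$ for large $N$. Part i) below then says that at least order $N$ iterations are needed to move a fixed distance.

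\begin{theorem}\label{th:admm}
Assume {\rm(A1)--(A2)} and fix $N$.
\begin{enumerate}[{\rm i)}]
\item If $0<L_N<\infty$ and $r>1+L_N/\beta$, then $\|x^k-x^0\|^2\le2kJ_N(x^0)/L_N$ for all $k$.
\item Suppose that $|e_N(x^0)|-|e_N(v)|$ is not essentially bounded above for some $v\in\CN$. Then, for all $\alpha\in(0,1)$ and $\beta,r>0$, $|x^k|_N$ tends to infinity geometrically on an event of positive probability. In particular, $\|x^k\|\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
i) We repeat the contraction argument of \cite[Theorem 3.1]{YZ}, with the starting point in place of a solution. Let $\|\theta\|_*^2=\beta r\|x\|^2+\beta\|y\|^2+\beta^{-1}\|\lambda\|^2$. By induction, $y^k\in\NN$, $\lambda^k,\tilde\lambda^k\in\MN$ and $\tilde y^k=P_N\tilde x^k$.

Let $d_x^k$ be the first component of $d^k$. The inequality characterizing the projection $\tilde x^k$, tested at $x^0$, gives
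\begin{align*}
\beta r\ip{d_x^k}{x^0-\tilde x^k}&\le\ip{F_N(\tilde x^k)-\tilde\lambda^k+\beta(\tilde y^k-y^k)}{x^0-\tilde x^k}\\
&=\ip{F_N(\tilde x^k)}{x^0-\tilde x^k}+\beta^{-1}\ip{\tilde\lambda^k}{\lambda^k-\tilde\lambda^k}+\beta\ip{\tilde y^k-y^k}{y^0-\tilde y^k}.
\end{align*}
By convexity and $J_N\ge0$, it follows that
\[
\ip{d^k}{\theta^0-\tilde\theta^k}_*\le\ip{F_N(\tilde x^k)}{x^0-\tilde x^k}\le J_N(x^0).
\]
Next, $\|\zeta^k\|\le\beta r\|x^k-\tilde x^k\|$ implies $\|\theta^k-\tilde\theta^k-d^k\|_*\le\|\theta^k-\tilde\theta^k\|_*$. Equivalently, $\|d^k\|_*^2\le2\ip{d^k}{\theta^k-\tilde\theta^k}_*$. Therefore
\[
\|\theta^{k+1}-\theta^0\|_*^2\le\|\theta^k-\theta^0\|_*^2-\alpha(1-\alpha)\|d^k\|_*^2+2\alpha J_N(x^0).
\]
Sum over the iterations and use $\beta r>L_N$.

ii) We argue for each $\omega$. Put $\chi=x^0-\tilde x^0$, so that $|\chi|_N\le d_U$. The point $\tilde x^0$ minimizes
\[
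e_N(x^0)\cdot Z_N(a-x^0)+\tfrac{\beta r}2|a-x^0|_N^2
\]
over $a\in U^N$. Comparison with $a=v$ gives
\[
e_N(x^0)\cdot Z_N\chi\ge|e_N(x^0)|\big(|e_N(x^0)|-|e_N(v)|\big)-\tfrac12\beta rd_U^2 .
\]
By hypothesis, $Z_N\chi$ is therefore essentially unbounded. So is $Z_N^*Z_N\chi$, because $|Z_N\chi|^2\le d_U|Z_N^*Z_N\chi|_N$.

Step 2 can be written as
\[
x^{k+1}=Mx^k+(I-M)\tilde x^k,\qquad M=\Big(1-\alpha+\frac\alpha r\Big)I+\frac\alpha{\beta r}Z_N^*Z_N ,
\]
where $M(\omega)$ is symmetric and positive definite. Thus $x^1=\tilde x^0+M\chi$ is essentially unbounded. With $\rho=\max_{a\in U}|a|$, the event $|x^1|_N>\sqrt{mN}\rho$ has positive probability.

For $\omega$ in this event, $M(\omega)$ has a unit eigenvector $f$ with $|(x^1,f)_N|>\rho$. Let $\gamma>0$ be its eigenvalue, and put $a_k=(x^k,f)_N$ and $\tilde a_k=(\tilde x^k,f)_N$. Then
\[
a_{k+1}=\gamma a_k+(1-\gamma)\tilde a_k,\qquad|a_0|\le\rho,\qquad|\tilde a_k|\le\rho .
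\]
Since $|a_1|>\rho$, we must have $\gamma>1$. Hence $|a_{k+1}|-\rho\ge\gamma(|a_k|-\rho)$ for all $k$, which proves the geometric growth. Fatou's lemma gives $\|x^k\|\to\infty$.
\end{proof}

Three examples illustrate the results.

\begin{example}\label{ex:cos}
Let $dX=u\,dW$, $X_0=0$, $\eta=\eta_N=0$, $R=1$, $U=[-2,2]$ and $u^\circ\equiv1$. Then $\Gamma=1$ and the optimal control is $0$. Since $S1=W(1)$ and $S^*W(1)=1$, the solution of \eqref{osc} is $u(\tau)\equiv\chi(\tau)$, $q(\tau)=-\dot\chi(\tau)W(1)$, where
\[
\ddot\chi+b\dot\chi+\chi=0,\qquad\chi(0)=1,\quad\dot\chi(0)=0 .
\]
For every fixed penalty, Theorem \ref{th:limit} therefore gives $u^{\lfloor\tau\sqrt N\rfloor}\to\cos\tau$. Critical damping occurs at $\beta=2\sqrt N$.
\end{example}

\begin{example}\label{ex:wrong}
Let $n=m=d=2$, $dX=u\,dW$, $X_0=0$, $U=[-1,1]^2$ and
\[
\eta=\eta_N=aW(1),\qquad a=\begin{pmatrix}2\\0\end{pmatrix},\qquad R^\top R=\begin{pmatrix}2&1\\1&2\end{pmatrix}.
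\]
Then $\Gamma=RR^\top$. By It\^o's isometry, $J(u)=\frac12\|R(u-a)\|^2$ and $J_\Gamma(u)=\frac12\|u-a\|^2$. The optimal control is the constant $(1,\frac12)$, with $J^*=\frac34$, whereas $u_\Gamma\equiv(1,0)$ and $J(u_\Gamma)=1$.

In the range of Theorem \ref{th:wrong}, the averaged iterates converge to $(1,0)$, even if the PHA is started at the optimal control. For $u^\circ=0$ and $0<\varepsilon<\frac14$, Theorem \ref{th:complexity} shows that $K_N(\beta,\varepsilon)$ has exact order $\beta+N/\beta$.
\end{example}

\begin{example}
Consider the test problem of \cite[Example 4.2]{YZ}. Here $dX=(X-u)dt+u\,dW$, $X_0=1$, $R=1$ and $U=[0,1]$. The targets $\eta$ and $\eta_N$ are the terminal states produced by $u\equiv1$. We have
\[
\Gamma=\int_0^1\exp(2-2t)\,dt>0,\qquad Z_{N,i}=(1+\Delta)^{N-1-i}(\delta_i-\Delta),
\]
and $\eta_N\to\eta$ in $\LL$ by \eqref{eulererror} below. For a nonoptimal $u^\circ$ and a fixed small accuracy, the best order of the iteration count of the PHA is thus $\sqrt N$.

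Suppose that the $\delta_i$ come from walks of $\ell$ steps. On the event that all steps are negative, $\delta_i=-\sqrt{\ell/N}$ and $\Gamma_N\ge\ell$. Hence $L_N\ge N\ell$. By Theorem \ref{th:admm} i), for all admissible parameters, Algorithm 4.1 needs at least
\[
N\ell\,\frac{\|x^0-1\|^2}{8J_N(x^0)}
\]
iterations to halve the distance from $x^0\not\equiv1$ to the solution.

Now let $\delta_i=\Delta W_i$ and $x^0\not\equiv1$. Then $e_N(1)=0$ and $e_N(x^0)=\sum_iZ_{N,i}(x_i^0-1)$. Let $i$ be the largest index with $\mathbb P(x_i^0\ne1)>0$. Given $\delta_0,\dots,\delta_{i-1}$, the variable $e_N(x^0)$ is Gaussian, with positive variance on $\{x_i^0\ne1\}$. It is therefore essentially unbounded. By Theorem \ref{th:admm} ii) with $v\equiv1$, Algorithm 4.1 diverges for every $N$ and every choice of $\alpha$, $\beta$ and $r$.
\end{example}

\section{Concluding remark}

When the control acts nondegenerately on the diffusion, a scenario subproblem can reach the target by an anticipating change of size $N^{-1/2}$. This one fact produces the time scale $\sqrt N$ of the PHA, its inertia $\Gamma$, and the intermediate cost $J_\Gamma$. For computation, it suggests a penalty of order $\sqrt N$, which is order $N^{-1/2}$ in the normalization of \cite{YZ}. Alternatively, one can use the multiplier of Proposition \ref{prop:reset}.

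Our results concern compact control sets, terminal costs, a zero initial multiplier and a penalty that is constant during the run. The upper bound for general $\beta$ is proved only for averaged iterates. We have not treated degenerate nonzero Gramians, running costs, or the sampling error in the conditional expectations.

\appendix
\section{Proof of Lemma \ref{lem:euler}}

The argument is the usual strong error analysis of the Euler scheme. We include it because the increments $\delta_i$ need not be Gaussian. For $p\ge2$ and martingale differences $M_i$, the inequalities of Burkholder and Minkowski give
\begin{equation}\label{burk}
\Big\|\sum_iM_i\Big\|_p^2\le C_p\sum_i\|M_i\|_p^2 .
\end{equation}

\begin{proof}
i) The $P_N$ are contractions. By density, it suffices to consider $u=\phi(W(s_1),\dots,W(s_j))1_{(s,t]}$, with $s_1,\dots,s_j\le s$ and $\phi$ bounded and continuous. By (A2) and \eqref{burk}, $\sum_{t_{i+1}\le s_l}\delta_i\to W(s_l)$ in $L^2$. Replace each $W(s_l)$ by this sum, and round $s$ and $t$ up to the grid. This gives $u_N\in\NN$ with $\|u-P_Nu\|\le\|u-u_N\|\to0$.

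ii) The bounds on $S$ and $S\U$ are the standard moment estimates for \eqref{sde}; see \cite[Chapter 1]{YoZh}. Fix $p\ge2$ and $u\in\NN$. Start \eqref{sde} and \eqref{euler} at time $t_j$ from the same $a\in\R^n$, and suppose that
\[
M:=|a|+\Big(\Delta\sum_i\|u_i\|_p^2\Big)^{1/2}<\infty .
\]
The inequalities of Burkholder, Minkowski and Gronwall give $\|X(t)\|_p\le CM$, and $\|X(t)-X(t_i)\|_p\le Ch(M+\|u_i\|_p)$ for $t\in[t_i,t_{i+1}]$.

The error $Y_i=X_i-X(t_i)$ satisfies $Y_{i+1}=Y_i+A_iY_i\Delta+\tilde A_iY_i\delta_i+\rho_i+\rho_i'$, where
\begin{align*}
\rho_i&=\int_{t_i}^{t_{i+1}}\big[A_iX(t_i)-A(t)X(t)+(B_i-B(t))u_i\big]dt,\\
\rho_i'&=\int_{t_i}^{t_{i+1}}\big[\tilde A_iX(t_i)-\tilde A(t)X(t)+(D_i-D(t))u_i\big]dW+(\tilde A_iX(t_i)+D_iu_i)(\delta_i-\Delta W_i).
\end{align*}
The pair $(\delta_i,\Delta W_i)$ is centered and independent of $\mathscr F_{t_i}$. Hence $\rho_i'$ and $\tilde A_iY_i\delta_i$ are martingale differences. By (A1), (A2) and $h\le N^{-\kappa}$,
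\[
\|\rho_i\|_p\le C\Delta h(M+\|u_i\|_p),\qquad\|\rho_i'\|_p\le ChN^{-\kappa}(M+\|u_i\|_p).
\]
Thus \eqref{burk} yields $\|Y_l\|_p^2\le C\Delta\sum_{j\le i<l}\|Y_i\|_p^2+CN^{-2\kappa}M^2$. By the discrete Gronwall inequality,
\begin{equation}\label{eulererror}
\|X_N-X(1)\|_p\le C_pN^{-\kappa}M .
\end{equation}
With $j=0$ and $a=0$, this gives the assertions on $S_N$. With $u=0$, it gives
\begin{equation}\label{flow}
\|\Psi_{N-1}\cdots\Psi_j-\Phi(1)\Phi(t_j)^{-1}\|_p\le C_pN^{-\kappa},
\end{equation}
and in particular $\xi_N\to\xi$ in $\LL$.

iii) Both $\Phi$ and $\Phi^{-1}$ solve linear equations with bounded coefficients. Their suprema therefore belong to $\LL$, and they are $\frac12$-H\"older continuous with values in every $L^p$. Hence $\Gamma\in\LL$. By \eqref{flow} and (A2), $\|Z_{N,i}\|_p\le C_ph$. If $D=0$, then $\|Z_{N,i}\|_p\le C_p\Delta$, and so $\|\Gamma_N\|_p\le C_p/N$.

In general, \eqref{flow}, (A2) and H\"older's inequality give
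\[
\|Z_{N,i}-R\Phi(1)\Theta(t_i)\Delta W_i\|_p\le C_phN^{-\kappa}.
\]
Thus $\Gamma_N$ differs by $O(N^{-\kappa})$, in every $L^p$, from
\[
R\Phi(1)\Big[\sum_i\Theta(t_i)\Theta(t_i)^\top|\Delta W_i|^2\Big]\Phi(1)^\top R^\top .
\]
By \eqref{burk}, replacing $|\Delta W_i|^2$ by $\Delta$ changes the bracket by $O(h)$. By the H\"older continuity of $\Theta$, the resulting Riemann sum is within $O(h)$ of the integral in \eqref{gramian}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AC} A.~L. Allan and S.~N. Cohen, Pathwise stochastic control with applications to robust filtering, arXiv:1902.05434.

\bibitem{Br} H.~Brezis, \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}, North-Holland, Amsterdam, 1973.

\bibitem{BP} H.~Brezis and A.~Pazy, Convergence and approximation of semigroups of nonlinear operators in Banach spaces, \emph{J. Funct. Anal.}, 9 (1972), 63--74.

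\bibitem{Bui} M.~N. B\`ui, A block-activated decomposition algorithm for multi-stage stochastic variational inequalities, arXiv:2509.26198.

\bibitem{CMP} F.~Caffier, P.~Malisani and L.~Pfeiffer, Douglas-Rachford splitting method for nonconvex stochastic optimal control, arXiv:2610.31502.

\bibitem{CP} A.~Carter and D.~Pollard, Tusn\'ady's inequality revisited, \emph{Ann. Statist.}, 32 (2004), 2731--2741.

\bibitem{CHZ} J.~Chen, Z.~Huang and H.~Zhang, Strong convergence of relaxed inertial inexact progressive hedging algorithm for multi-stage stochastic variational inequality problems, arXiv:2412.05928.

\bibitem{CL} M.~G. Crandall and T.~M. Liggett, Generation of semi-groups of nonlinear transformations on general Banach spaces, \emph{Amer. J. Math.}, 93 (1971), 265--298.

\bibitem{DFG} J.~Diehl, P.~K. Friz and P.~Gassiat, Stochastic control with rough paths, \emph{Appl. Math. Optim.}, 75 (2017), 285--315.

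\bibitem{FRV} G.~Fran\c ca, D.~P. Robinson and R.~Vidal, ADMM and accelerated ADMM as continuous dynamical systems, arXiv:1805.06579.

\bibitem{GB} P.~Giselsson and S.~Boyd, Linear convergence and metric selection for Douglas-Rachford splitting and ADMM, \emph{IEEE Trans. Automat. Control}, 62 (2017), 532--544.

\bibitem{HLQ} B.-S. He, L.-Z. Liao and M.-J. Qian, Alternating projection based prediction-correction methods for structured variational inequalities, \emph{J. Comput. Math.}, 24 (2006), 693--710.

\bibitem{HY} B.~He and X.~Yuan, On the $O(1/n)$ convergence rate of the Douglas--Rachford alternating direction method, \emph{SIAM J. Numer. Anal.}, 50 (2012), 700--709.

\bibitem{HLL} X.~Huang, D.~Li and D.~Z. Long, Scenario-decomposition solution framework for nonseparable stochastic control problems, arXiv:2010.08985.

\bibitem{Ku} T.~G. Kurtz, Convergence of sequences of semigroups of nonlinear operators with an application to gas kinetics, \emph{Trans. Amer. Math. Soc.}, 186 (1973), 259--272.

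\bibitem{RS19} R.~T. Rockafellar and J.~Sun, Solving monotone stochastic variational inequalities and complementarity problems by progressive hedging, \emph{Math. Program.}, 174 (2019), 453--471.

\bibitem{RW91} R.~T. Rockafellar and R.~J.-B. Wets, Scenarios and policy aggregation in optimization under uncertainty, \emph{Math. Oper. Res.}, 16 (1991), 119--147.

\bibitem{RW17} R.~T. Rockafellar and R.~J.-B. Wets, Stochastic variational inequalities: single-stage to multistage, \emph{Math. Program.}, 165 (2017), 331--360.

\bibitem{SSZ} O.~Shamir, N.~Srebro and T.~Zhang, Communication-efficient distributed optimization using an approximate Newton-type method, \emph{Proc. 31st International Conference on Machine Learning}, 2014, 1000--1008.

\bibitem{Sp} J.~E. Spingarn, Partial inverse of a monotone operator, \emph{Appl. Math. Optim.}, 10 (1983), 247--265.

\bibitem{YoZh} J.~Yong and X.~Y. Zhou, \emph{Stochastic Controls: Hamiltonian Systems and HJB Equations}, Springer, New York, 1999.

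\bibitem{YZ} Z.~You and H.~Zhang, A prediction-correction ADMM for multistage stochastic variational inequalities, arXiv:2205.03756.

\bibitem{ZYS} M.~Zhang, L.~Yang and J.~Sun, A variable-metric inexact progressive hedging algorithm with a lagged stopping criterion for multistage stochastic variational inequalities, arXiv:2611.13547.

\end{thebibliography}

\end{document}
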